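# Hyperbolic Quantizers That Never Fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar network of neurons in Euclidean space folds once the samples scatter far enough from its plane. We show that negative curvature can remove this dimension conflict for vector quantization, the self-organizing map without neighbor interaction.

Let the samples be uniform along a closed, totally geodesic surface in a Fuchsian hyperbolic manifold of dimension $n\ge3$, with independent, symmetric transverse noise of finite second moment. Suppose the surface carries a regular triangulation with $q\ge13$ triangles at each vertex. Then its vertices minimize the mean squared error among all configurations of equally many points in the ambient manifold, however large the noise is.

The number 13 is sharp: for $7\le q\le12$ the statement fails in thick three-dimensional slabs around suitable surfaces. For comparison, in a periodic Euclidean slab of half-width $s$, the hexagonal lattice of spacing 1 is globally optimal for $s\le0.603$. It is not optimal on large tori for $s\ge0.63$.

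# Part I. Preamble

## Motivation

### The dimension conflict

Suppose that a two-dimensional self-organizing map (SOM) is trained on a surface blurred by noise. How much noise can it ignore before it starts to represent the noise as well?

Ritter and Schulten [RS88] studied this question by linearizing around a flat Euclidean map. Fort and Pagès proved that a stable equilibrium stays stable under sufficiently small transverse noise (see [CFP98, Theorem 9]).

Schewtschenko [Sch15] carried the algorithm over to Riemannian feature spaces. For vector quantization (VQ) with a hexagonal Euclidean map of spacing 1, his linear analysis gives the critical half-width $1/\sqrt2$. For a hyperbolic map in hyperbolic 3-space he simulated one tiling, found a finite limit again, and left the analytic treatment open.

### Stability analysis

VQ is a stochastic gradient method for the mean squared error, also on manifolds [LP18]. We can therefore ask a global question: when is the flat regular map the best of *all* states?

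Without noise, this is answered by the moment theorem of L. Fejes Tóth [FT72] and its version for surfaces of constant curvature [Imr64]. Much less is known once the samples fill three dimensions. Gersho's conjecture for $\mathbb R^3$ is open, and the recent theorem of Aydın and Iacobelli [AI26] concerns small perturbations of the body-centered cubic lattice.

We solve the global problem for hyperbolic triangular maps with at least 13 neighbors per node. These maps have no finite stability limit. This gives exact optimal quantizers for slabs of arbitrary thickness, in every dimension $n\ge3$ and with arbitrarily many points.

The use of power cells, Euler's formula and circular segments goes back to Fejes Tóth. Our additions are a covering inequality for unequal hyperbolic discs that is exact at the regular tiling, and a pairing of opposite noise values under which leaving the surface always costs more than it gains. In the Euclidean case we use a convexity inequality of the type introduced by Bourne, Peletier and Theil [BPT14]; see also [BC20].

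## Overview / Reader's Guide

Chapter 1 defines the model and states the results. Chapter 2 proves the covering inequality, and Chapter 3 contains the stability analysis. Sections with an asterisk can be skipped on a first reading. The elementary numerical estimates are collected in the appendix.

# Part II. The Model

## 1 Vector Quantization around a Hyperbolic Surface

We use the slab geometry of [Sch15], with a closed surface playing the role of periodic boundary conditions.

### 1.1 Feature space

Let $\Sigma=\Gamma\backslash\mathbb H^2$ be a closed oriented surface of curvature $-1$ and genus $g$. Write $d$ for its distance and $|\cdot|$ for area, so that $|\Sigma|=4\pi(g-1)$.

For $n\ge3$, write the points of the hyperboloid $\mathbb H^n$ as $(\sqrt{1+|z|^2}\,x,\,z)$ with $x\in\mathbb H^2$ and $z\in\mathbb R^{n-2}$. Let $\Gamma$ act on $x$. The feature space is the Fuchsian manifold
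$$F=\Gamma\backslash\mathbb H^n=\Sigma\times\mathbb R^{n-2}.$$
Its distance $D$ satisfies
$$\cosh D\big((x,z),(p,\zeta)\big)=\cosh t\,\cosh u\,\cosh d(x,p)-z\cdot\zeta, \tag{1.1}$$
where $t=\operatorname{arsinh}|z|$ and $u=\operatorname{arsinh}|\zeta|$ are the distances of the two points from $\Sigma$.

### 1.2 Sample distributions

A sample is a pair $(X,Z)$, with $X$ uniform on $\Sigma$ and $Z$ independent of $X$. The noise $Z$ is *admissible* if $Z$ and $-Z$ have the same law and $\mathbb E(\operatorname{arsinh}|Z|)^2<\infty$. The uniform distribution on the *slab* of points within distance $s$ of $\Sigma$ has this form for every $s$.

A *state* $w$ consists of $N$ nodes $w_i=(p_i,\zeta_i)\in F$, with heights $u_i=\operatorname{arsinh}|\zeta_i|$. It is *flat* if all heights vanish. Its error is
$$\mathcal E(w)=\mathbb E\min_i D\big((X,Z),w_i\big)^2 .$$
A state is *optimal* if it minimizes $\mathcal E$ over $F^N$.

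### 1.3 Regular maps

A *regular $(3,q)$-map* is a flat state with distinct nodes that lift to the vertices of the tiling by equilateral triangles, $q$ at each vertex. For every integer $q\ge7$ there are surfaces of arbitrarily large genus carrying one, since triangle groups have torsion-free subgroups of finite index.

For arbitrary $\Sigma$ and $N$, define the real number
$$q=6+\frac{12(g-1)}N,\qquad\text{so that}\qquad \frac{|\Sigma|}N=2\pi\Big(\frac q6-1\Big). \tag{1.2}$$
For a regular map this is the number of neighbors.

Let $\Delta_q$ be the right triangle with acute angles $\pi/q$, at a vertex $o$, and $\pi/3$. Its area is $|\Sigma|/(2qN)$. Its leg $h$ at $o$, its other leg $\ell$ and its hypotenuse $R$ satisfy
$$\cosh h=\frac1{2\sin(\pi/q)},\qquad \cosh\ell=\frac{2\cos(\pi/q)}{\sqrt3},\qquad \cosh R=\cosh h\cosh\ell .$$
In particular,
$$\sinh^2\ell<\tfrac13,\qquad\text{and}\qquad \cosh h>2.089\ \text{ if } q\ge13. \tag{1.3}$$

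Let $\mathcal E_q$ be the mean squared distance in $\mathbb H^n$ from $(o,0)$ to $(X',Z)$, where $X'$ is uniform on $\Delta_q$ and independent of $Z$. A Voronoi cell of a regular map consists of $2q$ copies of $\Delta_q$, so such a map has error $\mathcal E_q$.

### 1.4 Global stability

**Theorem 1.** *Let $n\ge3$, let the noise be admissible, and suppose that the number $q$ in (1.2) is at least 13. Then every state satisfies*
$$\boxed{\ \mathcal E(w)\ \ge\ \mathcal E_q+\frac1{800N}\sum_{i=1}^N\tanh^2u_i\ }$$
*Moreover, $\mathcal E(w)=\mathcal E_q$ if and only if $q$ is an integer and $w$ is a regular $(3,q)$-map. Thus, if $\Sigma$ carries such a map, the optimal states are exactly its regular $(3,q)$-maps, for every admissible noise.*

**Theorem 2.** *Let $n=3$ and $q\in\{7,\dots,12\}$. There is a closed hyperbolic surface carrying a regular $(3,q)$-map, with $N$ nodes say, such that no flat $N$-node state is optimal for the uniform distribution on any sufficiently thick slab.*

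**Theorem 3.** *Let $\mathbb T$ be a flat torus of area $N\sqrt3/2$. Let the samples be uniform on $\mathbb T\times[-s,s]$, with the Euclidean distance.*

*(a) If $0<s\le0.603$, every $N$-node state has error at least $5/36+s^2/3$. Equality holds exactly for a flat hexagonal lattice of spacing 1.*

*(b) Let $s\ge0.63$, let $\Lambda$ be that lattice, and take $\mathbb T=\mathbb R^2/j\Lambda$ and $N=j^2$. Then the flat lattice is not optimal when $j$ is sufficiently large.*

# Part III. Preparatory Work

## 2 Covering a Surface with Unequal Discs

By (1.1), a ball in $F$ meets a layer $\Sigma\times\{z\}$ in a disc, whose radius depends on the height of the center. We therefore need to know how much of $\Sigma$ can be covered by $N$ unequal discs.

### 2.1 Various formulas

The disc of *size* $y$ about $p$ is $B(p,y)=\{x:\cosh d(x,p)\le y\}$. In polar coordinates with $v=\cosh r$, the area element is $dv\,d\theta$. Hence this disc has area $2\pi(y-1)_+$ in $\mathbb H^2$, and at most that area in $\Sigma$.

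Consider a line at distance $\operatorname{arcosh}c$ from the center of a disc of size $v$. Let $\theta(v,c)$ be half the angle subtended by the chord, and $S(v,c)$ half the area of the segment cut off. Both are zero for $v\le c$. For $v>c>1$, right-triangle trigonometry gives
$$\begin{aligned}
S&=v\theta-\arcsin(c\sin\theta), & \partial_vS&=\theta,\\
\partial_cS&=-\frac{\sqrt{v^2-c^2}}{c\sqrt{c^2-1}}, & \partial_v\theta&=\frac{\sqrt{c^2-1}}{(v^2-1)\sqrt{v^2-c^2}}.
\end{aligned}\tag{2.1}$$
Also $\theta=\arcsin(1/c)+O(v^{-2})$ as $v\to\infty$.

The area covered per node in the regular case is
$$U(V)=2q\,|\Delta_q\cap B(o,V)|.$$
Write $U'=2\pi\omega$. Then $\omega=1$ on $(1,\cosh h]$ and $\omega=0$ on $[\cosh R,\infty)$. In between, $\omega(V)=1-(q/\pi)\,\theta(V,\cosh h)$. By (1.2),
$$\int_1^\infty\omega(V)\,dV=\frac q6-1. \tag{2.2}$$

### 2.2 \*One disc and one polygon

Fix $\lambda\in(0,1)$. For $c>1$ and $\sigma>0$ put
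$$y=c\sqrt{1+\lambda^2\sigma^2},\qquad y^*=c\sqrt{1+\sigma^2},\qquad K(c,\sigma)=\lambda S(y^*,c)-S(y,c).$$
These quantities satisfy
$$y^2-\lambda^2y^{*2}=(1-\lambda^2)c^2. \tag{2.3}$$

**Lemma 2.1.** *For a disc $B\subset\mathbb H^2$ of size $y$ and a compact convex $k$-gon $P$,*
$$|B\cap P|-\lambda|P|\le2\pi\big[(y-1)-\lambda(y^*-1)\big]+2kK(c,\sigma). \tag{2.4}$$
*Suppose that the center of $B$ is interior to $P$ and equality holds. Then every side of $P$ is a full chord of the concentric disc of size $y^*$, at distance $\operatorname{arcosh}c$ from the center.*

*Proof.* Moving the center to its nearest point in $P$ does not increase its distance to any point of $P$. By this and continuity, we may assume that the center is interior to $P$.

Let $v=\rho(\theta)$ describe $\partial P$, and put
$$T(v)=\lambda(y^*-v)_+-(y-v)_+ .$$
Using $\rho\ge\min(\rho,y^*)$, we obtain
$$\begin{aligned}|B\cap P|-\lambda|P|&=\int_0^{2\pi}\big[\min(\rho,y)-1-\lambda(\rho-1)\big]\,d\theta\\&\le2\pi\big[(y-1)-\lambda(y^*-1)\big]+\int_0^{2\pi}T(\rho)\,d\theta .\end{aligned}$$
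The function $T$ is positive exactly on $(y_0,y^*)$, where $y_0=(y-\lambda y^*)/(1-\lambda)$. Strict convexity of $\sigma\mapsto\sqrt{1+\sigma^2}$ gives $y_0<c$.

Let $J(a)$ be the integral of $T_+\,d\theta$ along a whole line at distance $\operatorname{arcosh}a$ from the center. A side on such a line contributes at most $J(a)$. It remains to show that $J(a)\le2K$, with equality only at $a=c$.

If $a\ge y_0$, then $J(a)=2[\lambda S(y^*,a)-S(y,a)]$. By (2.1) and (2.3), its derivative has the sign of $c-a$ for $a<y^*$, and $J$ vanishes for $a\ge y^*$. Its unique maximum is therefore $J(c)=2K$.

If $1<a<y_0$, then $J(a)=2\int_{y_0}^{y^*}T(v)\,\partial_v\theta(v,a)\,dv$. This increases with $a$ by (2.1), so $J(a)\le J(y_0)<2K$.

Equality in (2.4) requires $\rho\le y^*$ and $a=c$ for each side. Each side must also contain the whole part of its line on which $T>0$. Thus it is the stated chord. ∎

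### 2.3 \*Changing the size of the disc

To sum (2.4) over a tiling, we need the same value of $K$ for discs of different sizes.

Let $q\ge13$ and $\cosh h<V<\cosh R$. Put $c_0=\cosh h$ and $\sigma_0=\sinh\ell$, and choose $\lambda\in(0,1)$ so that $V=c_0\sqrt{1+\lambda^2\sigma_0^2}$. At $(c_0,\sigma_0)$ we then have $y=V$ and $y^*=\cosh R$. Write $K_0=K(c_0,\sigma_0)$.

**Lemma 2.2.** *Every size $y\ge\sqrt2$ arises from a pair $(c,\sigma)$ such that $K(c,\sigma)=K_0$ and*
$$y-\lambda y^*\le V-\lambda\cosh R+\omega(V)\,\frac{y^2-V^2}{2V}. \tag{2.5}$$

*Proof. Step 1: the curve $K=K_0$.* Write $\theta=\theta(y,c)$ and $\theta^*=\theta(y^*,c)$. By (2.1) and (2.3), the terms containing $\partial_cS$ cancel in the differential of $K$. Hence
$$dK=\lambda\theta^*\,dy^*-\theta\,dy. \tag{2.6}$$
Since $\theta<\theta^*$ and $0<\partial_\sigma y<\lambda\,\partial_\sigma y^*$, we have $\partial_\sigma K>0$.

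As $\sigma\to0$, we have $K\to0$. As $\sigma\to\infty$, we have $\lambda y^*-y\to0$, so (2.1) gives $K\to(1-\lambda)\pi/2$. Neither limit depends on $c$. The equation $K=K_0$ therefore defines a smooth function $\sigma(c)$ for all $c>1$.

Along this curve $dy/dc\ne0$. Otherwise (2.6) would also give $dy^*/dc=0$, contradicting (2.3). Since $y\ge c$, the size $y$ increases to infinity with $c$. By (2.6),
$$\frac{d}{dy}(y-\lambda y^*)=\Omega(c,\sigma):=1-\frac{\theta}{\theta^*},\qquad \Omega(c_0,\sigma_0)=\omega(V). \tag{2.7}$$

*Step 2: the position of the curve.* Put $\kappa=c/\sqrt{c^2-1}$. Parametrize the half-chord by $v=c\sqrt{1+\sigma^2r^2}$, $0\le r\le1$. Its angular element is $\sigma e(r)\,dr/\sqrt{c^2-1}$, where
$$e(r)=(1+\sigma^2r^2)^{-1/2}(1+\kappa^2\sigma^2r^2)^{-1}.$$
Therefore
$$K=\int_0^1\frac{T(v)}c\,\sigma\kappa\,e(r)\,dr,\qquad \Omega=\frac{\int_\lambda^1e(r)\,dr}{\int_0^1e(r)\,dr}.$$
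For fixed $\sigma$ and $r$, the factor $T(v)/c$ is nonnegative and independent of $c$.

Let $c_1=\sqrt{3/2}$. For $c\ge c_1$ we have $\kappa^2\sigma_0^2<1$ by (1.3). In this range $\kappa/(1+\kappa^2\sigma_0^2r^2)$ increases with $\kappa$, so $K(c,\sigma_0)$ decreases with $c$. Consequently
$$\sigma(c)\le\sigma_0\ \text{ on }[c_1,c_0],\qquad \sigma(c)\ge\sigma_0\ \text{ on }[c_0,\infty). \tag{2.8}$$
At $c=c_1$ this gives $y^2\le\frac32\cdot\frac43=2$. All sizes $y\ge\sqrt2$ thus occur with $c\ge c_1$.

*Step 3: the slope.* The function $\Omega$ has two monotonicity properties.

- It decreases with $\sigma$, because increasing $\sigma$ multiplies $e(r)$ by a decreasing function of $r$.
- For fixed $\sigma$, the product $(1+\kappa^2\sigma^2)\Omega$ increases with $\kappa$. Indeed, passing from $\kappa$ to $\kappa'<\kappa$ multiplies $e(r)$ by a factor between $1$ and $(1+\kappa^2\sigma^2)/(1+\kappa'^2\sigma^2)$.

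Put
$$G(c)=c(1+\kappa^2\sigma_0^2)=(1+\sigma_0^2)c+\frac{\sigma_0^2\,c}{c^2-1}.$$
The two properties and (2.8) show that, along the curve,
$$\frac{\Omega}{y}\le\frac{\omega(V)}V\cdot\frac{G(c_0)}{G(c)}\quad\text{for }c\ge c_0,$$
and that the reverse inequality holds for $c_1\le c\le c_0$.

The function $G$ is convex, and (1.3) gives
$$G(c_1)=\sqrt{3/2}\,(1+3\sigma_0^2)<2(1+\sigma_0^2)<G(c_0).$$
Thus $G\le G(c_0)$ on $[c_1,c_0]$ and $G\ge G(c_0)$ beyond $c_0$.

It follows that $\Omega\le\omega(V)y/V$ for $y\ge V$, and that $\Omega\ge\omega(V)y/V$ for $\sqrt2\le y\le V$. Integrating (2.7) from $V$ to $y$ proves (2.5). ∎

### 2.4 The covering inequality

**Proposition 2.3.** *Let $q\ge13$ and $V>1$. For any points $p_1,\dots,p_N\in\Sigma$ and real sizes $y_i$, put $\hat y_i=\max(y_i,\sqrt2)$. Then*
$$\boxed{\ \Big|\bigcup_iB(p_i,y_i)\Big|\le N\,U(V)+\frac{\pi\omega(V)}V\sum_i(\hat y_i^2-V^2)\ } \tag{2.9}$$

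*Proof.* Enlarge the discs to the sizes $\hat y_i$. If $V\ge\cosh R$, the right side is $|\Sigma|$. If $V\le\cosh h$, add the areas of the discs and use $\hat y_i-V\le(\hat y_i^2-V^2)/(2V)$. We may therefore assume $\cosh h<V<\cosh R$.

Discard repeated discs and lift the others to $\mathbb H^2$. Assign each point $x$ to a lift $\tilde p_i$ that minimizes $\cosh d(x,\tilde p_i)/\hat y_i$. These functions are linear in the hyperboloid model. The cells with interior thus form a locally finite, $\Gamma$-invariant, edge-to-edge tiling by compact convex polygons. A point covered by some disc is covered by the disc of its own cell.

Suppose that $N'$ of the discs have such a cell $P_i$, with $k_i$ sides. Every vertex has degree at least three, so Euler's formula on $\Sigma$ gives $\sum k_i\le6N'+12(g-1)$.

For each remaining index put $P_i=\emptyset$ and $k_i=3$. Inequality (2.4) still holds for these indices, as we see by shrinking a triangle to a point. Altogether,
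$$\sum_{i=1}^Nk_i\le qN,\qquad \sum_{i=1}^N|P_i|=|\Sigma|.$$

Sum (2.4), using the parameters from Lemma 2.2. The covered area is at most
$$\lambda|\Sigma|+2\pi N\big[(V-1)-\lambda(\cosh R-1)\big]+2qNK_0+\frac{\pi\omega(V)}V\sum_i(\hat y_i^2-V^2).$$
The first three terms add up to $NU(V)$, because
$$U(V)=2\pi(V-1)-2qS(V,c_0),\qquad \frac{|\Sigma|}N=2\pi(\cosh R-1)-2qS(\cosh R,c_0).\qquad∎$$

# Part IV. Analysis

## 3 Stability Analysis / Global Approach

We first treat $q\ge13$, then construct folded competitors for $q\le12$, and finally turn to the Euclidean slab.

### 3.1 Hyperbolic $(3,q)$-maps with $q\ge13$

*Proof of Theorem 1.*

**Decomposition into levels.** Fix $z$ and put $t=\operatorname{arsinh}|z|$. By (1.1), the inequality $\cosh D((x,\pm z),w_i)\le V\cosh t$ says that $x\in B(p_i,y_i^\pm)$, where
$$y_i^\pm=V\operatorname{sech}u_i\pm\tau_i,\qquad \tau_i=\frac{z\cdot\zeta_i}{\cosh t\cosh u_i},\qquad|\tau_i|\le\tanh u_i .$$
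Let $A_\pm(V)=|\bigcup_iB(p_i,y_i^\pm)|$.

Put $f(V)=\operatorname{arcosh}^2(V\cosh t)$ for $V\ge\operatorname{sech}t$, and $f=0$ below that value. Let $\mu(V)=Vf'(V)$, using the right derivative. Where $V\cosh t=\cosh D$, we have $\mu(V)=2D\coth D$. Hence
$$\mu\ge0,\qquad \mu\text{ is nondecreasing},\qquad \mu\ge2\text{ on }[1,\infty). \tag{3.1}$$

Let $\delta(z)$ be the error of $w$ averaged over the two layers $\pm z$, minus the corresponding mean over $\Delta_q$. By symmetry of the noise, $\mathcal E(w)-\mathcal E_q=\mathbb E\,\delta(Z)$. Integration over level sets gives
$$\delta(z)=\frac1{2|\Sigma|}\int_0^\infty\big[2NU(V)-A_+(V)-A_-(V)\big]\,\mu(V)\,\frac{dV}V. \tag{3.2}$$

**Pairing opposite layers.** Put $Y=25/12$, so that $Y<\cosh h$. For $0<V\le Y$ define
$$\Phi_u(V)=\frac{(V-e^{-u})_++(V-e^{u})_+}{\cosh u}-2(V-1)_+ .$$
For $V>Y$ define
$$\Phi_u(V)=-\frac{\omega(V)}{2V}\min\big\{2(V^2-1)\tanh^2u,\ V^2-3\big\}.$$
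We claim that
$$A_+(V)+A_-(V)-2NU(V)\le2\pi\sum_i\Phi_{u_i}(V). \tag{3.3}$$

For $V\le Y$ we have $U(V)=2\pi(V-1)_+$. Bound each union by the sum of the disc areas. By convexity, $(y_i^+-1)_++(y_i^--1)_+$ is largest when $|\tau_i|=\tanh u_i$. This gives (3.3).

For $V>Y$, apply Proposition 2.3 to both layers. If both $y_i^\pm$ are at least $\sqrt2$, then
$$(\hat y_i^+)^2+(\hat y_i^-)^2-2V^2=2\tau_i^2-2V^2\tanh^2u_i\le-2(V^2-1)\tanh^2u_i .$$
Otherwise one of the two squares equals 2, and the other is at most $V^2+1$ by Cauchy–Schwarz. The left side is then at most $3-V^2$. This proves (3.3).

**Removing the dependence on the noise.** The function $\Phi_u$ is nonnegative on $(0,1]$, nonincreasing on $[1,Y]$, and nonpositive beyond $Y$. So there is $V_0\in[1,Y]$ with $\Phi_u\ge0$ to its left and $\Phi_u\le0$ to its right. By (3.1),
$$\int_0^\infty\Phi_u\,\mu\,\frac{dV}V\le\mu(V_0)\int_0^\infty\Phi_u\,\frac{dV}V .$$
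The last integral does not involve $z$. Appendix A.1 shows that
$$\int_0^\infty\Phi_u\,\frac{dV}V\le-\Big(\frac q6-1\Big)\frac{\tanh^2u}{800}\qquad(q\ge13). \tag{3.4}$$
Combining (3.2)–(3.4) with $\mu(V_0)\ge2$ and (1.2), we get
$$\delta(z)\ge\frac1{800N}\sum_i\tanh^2u_i .$$
Taking expectations proves the inequality of the theorem.

**The case of equality.** If $\mathcal E(w)=\mathcal E_q$, all heights vanish. Then $A_+=A_-\le NU$, independently of $z$. By (3.2), equality holds for almost every $V>1$.

Choose such a $V$ in $(\cosh h,\cosh R)$. All discs have size $V$, so the cells in Proposition 2.3 are the ordinary Voronoi cells. Each gives equality in Lemma 2.1, with $(c,\sigma)=(c_0,\sigma_0)$.

Every side thus lies at distance $h$ from its node and subtends the angle $2\pi/q$, with endpoints at distance $R$. Hence $q$ is an integer and the cells are regular $q$-gons with angles $2\pi/3$. Counting area shows that there are $N$ of them, so $w$ is a regular $(3,q)$-map. The converse was noted in Section 1.3. ∎

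### 3.2 Hyperbolic $(3,q)$-maps with $7\le q\le12$

The competitor is a coarser regular map in which some nodes are split into vertical pairs.

*Proof of Theorem 2.*

**Thick slabs.** Since $n=3$, we use signed heights $t$ and $u_i$. For a state $w$ define
$$\beta(w)=\frac1{2|\Sigma|}\sum_\pm\int_\Sigma\min_i\log\big(\cosh u_i\cosh d(x,p_i)\mp\sinh u_i\big)\,dx .$$
By (1.1), as $t\to\pm\infty$ the distance to $w_i$ equals $|t|$ plus the logarithm above, up to $O(e^{-2|t|})$. On a fixed surface, the slab of half-width $s$ therefore has error
$$\mathcal E(w)=\mathbb E\,t^2+2\beta(w)\,\mathbb E|t|+O(1),$$
uniformly over states of bounded height. As $s\to\infty$, we have $\mathbb E|t|\to\infty$.

For a flat state, the set where $\min_i\cosh d(x,p_i)\le V$ has area at most $2\pi N(V-1)$. By (1.2), this minimum stochastically dominates the uniform law on $[1,q/6]$. Every flat state thus satisfies
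$$\beta(w)\ge\beta_q:=\frac q{q-6}\log\frac q6-1 .$$
It suffices to find one state with $\beta(w)<\beta_q$.

**Splitting nodes.** First take a surface $\Sigma'$ with a regular $(3,13)$-map of $N'$ nodes, and allow $N=7N'/(q-6)$ nodes. Replace the fraction
$$\alpha=\min\Big\{1,\frac{13-q}{q-6}\Big\}$$
of the nodes by pairs at heights $\pm\log(7/3)$. This uses at most $N$ nodes. Any unused nodes can duplicate existing ones.

Let each old cell be served by its own node, or by the nearer member of its pair. The integrand of $\beta$ is then bounded by
$$f_1(v)=\log v\qquad\text{or}\qquad f_2(v)=\log\frac{29v-20}{21},$$
respectively, where $v$ is the hyperbolic cosine of the distance to the cell's center. Appendix A.2 bounds their cell averages by $0.4371$ and $0.1295$. We obtain the following comparison.

| $q$ | 12 | 11 | 10 | 9 | 8 |
|---|---|---|---|---|---|
| $\alpha$ | $1/6$ | $2/5$ | $3/4$ | $1$ | $1$ |
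| upper bound for $\beta(w)$ | 0.3859 | 0.3141 | 0.2065 | 0.1295 | 0.1295 |
| lower bound for $\beta_q$ | 0.3862 | 0.3334 | 0.2770 | 0.2163 | 0.1507 |

For $q=7$, start instead from a $(3,8)$-map and split every node. On its cells $v\le\cot(\pi/8)/\sqrt3<1.4$, so $f_2<0<\beta_7$.

**Transfer to a $(3,q)$-surface.** We use the Ehrenpreis theorem of Kahn and Markovic [KM15]: for every $\varepsilon>0$, any two closed oriented hyperbolic surfaces have finite covers related by a $(1+\varepsilon)$-bi-Lipschitz homeomorphism. This standard metric form follows from the quasiconformal form by the Douady–Earle extension [DE86].

Apply it to a surface with the coarser map and a surface with a $(3,q)$-map. The covers $\Sigma'$ and $\Sigma$ inherit these maps and have the same genus. Their node numbers therefore have the ratio used above, and $\alpha N'$ is an integer.

Transport the cells and the base points of the competitor from $\Sigma'$ to $\Sigma$, keeping the heights. Distances and area elements change by factors $1+O(\varepsilon)$. The cells have bounded radius, so our upper bounds for $\beta$ change by $O(\varepsilon)$, independently of the genus. For small $\varepsilon$ the strict inequalities persist. ∎

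### 3.3 \*The Euclidean $(3,6)$-map

*Proof of Theorem 3.* Rescale so that $|\mathbb T|=N$. The hypotheses then give $s^2<0.42$ in (a) and $s^2\ge0.4583$ in (b).

**(a)** Fejes Tóth's polygon inequality ([FT72]; see also [BPT14]) states that for a convex $k$-gon $P$ and any point $p$,
$$\int_P|x-p|^2\,dx\ge\gamma_k|P|^2,\qquad \gamma_k=\frac1{2k}\Big(\cot\frac\pi k+\frac13\tan\frac\pi k\Big)>\frac1{2\pi}.$$
Equality holds only for the regular polygon centered at $p$. The flat lattice has error $\gamma_6+s^2/3$.

Put $\xi=0.1578$ and $e_k=\gamma_k-\xi$. For $k=3,4,5,7,8,9$, the ratio $e_6/e_k$ is less than
$$0.075,\quad0.291,\quad0.635,\quad1.295,\quad1.5,\quad1.633,$$
respectively. For $k\ge10$ it is less than $1.91$. Thus $e_6/e_k\le1+0.3(k-6)$, with equality only for $k=6$. Completing a square gives
$$\gamma_kA^2\ge\xi A^2+e_6\big(2A-1-0.3(k-6)\big). \tag{3.5}$$

At height $z$, the Voronoi cells of the nodes $(p_i,u_i)$ form a periodic power diagram. Let $A_i(z)$ be their areas and $k_i(z)$ their numbers of sides, with $k_i=6$ for cells of zero area. Then $\sum A_i=N$, and Euler's formula gives $\sum k_i\le6N$.

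By (3.5), the horizontal error in this layer is at least $N\gamma_6+\xi\sum_i(A_i-1)^2$. Adding the vertical error and averaging over $z$, we find
$$N\Big(\mathcal E-\gamma_6-\frac{s^2}3\Big)\ge\sum_i\mathbb E\big[\xi(A_i-1)^2+A_i(u_i^2-2zu_i)\big]. \tag{3.6}$$

Let $\eta=3s^2/8$, so that $\eta<\xi$. For one node write $u=rs$, where $r\ge0$ without loss of generality. Put $W=1+\frac43(2rz/s-r^2)$. Minimizing over $A\ge0$ gives
$$\eta(A-1)^2+A(u^2-2zu)\ge\eta(1-W_+^2).$$
We show that $\mathbb EW_+^2\le1$. For $r\le0.4$,
$$\mathbb EW^2=1-\tfrac8{27}r^2+\tfrac{16}9r^4\le1 .$$
For $r\ge0.4$, integration gives
$$\mathbb EW_+^2\le\frac{(1+\frac83r-\frac43r^2)_+^3}{16r}\le1 .$$
The last step holds because $(16r)^{1/3}-(1+\frac83r-\frac43r^2)$ is convex on $[0.4,\infty)$ and vanishes, together with its derivative, at $r=\frac12$.

Each summand in (3.6) is therefore at least $(\xi-\eta)\,\mathbb E(A_i-1)^2\ge0$. Equality forces $A_i=1$ almost everywhere, and then $u_i=0$. It also forces each cell to be a regular hexagon centered at its node.

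**(b)** Take a square lattice of spacing $b$, with heights $\pm u$ in a checkerboard pattern. Assume that $a=4su/b^2\le1$.

At height $z$ put $\tau=4|z|u/b^2$. The cells of the farther sublattice are squares of side $b(1-\tau)$. The mean error in this layer, less $z^2+u^2$, equals $b^2/6$ at $\tau=0$ and has $\tau$-derivative $-\frac12b^2\big(1-(1-\tau)^2\big)$.

Averaging over $z$, the total error is $s^2/3+Q$, where
$$Q=\frac{b^2}6+\frac{b^4a^2}{16s^2}-b^2\Big(\frac{a^2}6-\frac{a^3}{24}\Big).$$
Choose $b^2=0.82$ and $a=7/8$. For $s^2\ge0.4583$,
$$Q+\gamma_6/b^2<0.32071<0.32075<2\gamma_6 .$$

Use this pattern on a parallelogram occupying the fraction $\varepsilon$ of the torus. On the rest, use a flat hexagonal lattice of density $(1-\varepsilon/b^2)/(1-\varepsilon)$. The seams and the rounding of the node count affect $O(j)$ of the $j^2$ nodes. The resulting error, less $s^2/3$, is at most
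$$\gamma_6+\varepsilon\big(Q+\gamma_6/b^2-2\gamma_6\big)+O(\varepsilon^2)+O(1/j).$$
This is below $\gamma_6$ if we first take $\varepsilon$ small and then $j$ large. ∎

### 3.4 Summary of the analytic results

The table refers to VQ with uniform samples in a three-dimensional slab of half-width $s$.

| map | feature space | global optimality of the flat map |
|---|---|---|
| $(3,6)$, spacing 1 | Euclidean | holds for $s\le0.603$; fails on large tori for $s\ge0.63$ |
| $(3,q)$, $7\le q\le12$ | hyperbolic | fails for large $s$ on suitable surfaces |
| $(3,q)$, $q\ge13$ | hyperbolic | holds for all $s$, on every closed oriented surface carrying the map |

On large Euclidean tori, global optimality is thus lost before the linear limit $1/\sqrt2\approx0.707$ of [Sch15] is reached.

# Part V. Epilogue

## 4 Conclusion and Outlook

In hyperbolic space, a regular triangular map with at least 13 neighbors per node stays optimal under all admissible noise. Formula (1.1) shows why this is possible. Raising a node to height $u$ brings it closer only to samples whose base points satisfy $\cosh d<\coth(u/2)$, however high those samples lie. In Euclidean space, the corresponding region grows without bound with the height of the samples.

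Three questions remain open here.

1. Our results concern minimizers of the VQ error. They do not cover wider neighborhood functions or the convergence of the learning rule.
2. On a surface without a regular $(3,q)$-map, the bound of Theorem 1 still holds for $q\ge13$ but is not attained. We have not shown that the optimal states are flat there.
3. The exact Euclidean threshold between $0.603$ and $0.63$ is not determined.

# Appendix A. Calculations/Proofs

### A.1 Proof of (3.4)

Put $L=\log Y=0.733969\ldots$ and $\psi(u)=\min\{\tanh^2u,\frac15\}$. Note that $Y^{-2}=0.2304$ and $\frac15<\tanh^2L<\frac25$.

**Levels above $Y$.** By (2.2), $\int_Y^\infty\omega=q/6-Y$. Hence
$$\begin{aligned}\int_Y^\infty\Phi_u\,\frac{dV}V&\le-\Big(\frac q6-Y\Big)\min\{0.7696\tanh^2u,\ 0.1544\}\\&\le-0.7696\Big(\frac q6-Y\Big)\psi(u).\end{aligned}$$

**Levels below $Y$.** Let $I(u)=\int_0^Y\Phi_u\,dV/V$. We show that $I(u)\le0.0565\,\psi(u)$. This is trivial for $u=0$.

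For $0<u\le L$, integration gives
$$I(u)=2(1-\operatorname{sech}u)\big(u\coth(u/2)-Y\big).$$
Since $u\coth(u/2)\le2+u^2/6<Y+0.0065$, we obtain $I(u)\le0.013\tanh^2u\le0.026\,\psi(u)$.

For $u\ge L$, integration gives
$$I(u)=\frac{Y-e^{-u}(1+L+u)}{\cosh u}-2(Y-1-L),\qquad 2(Y-1-L)>0.6987 .$$
The fraction is at most $0.71$. With $x=e^u\ge Y$, this claim reads
$$H(x):=0.355(x^2+1)-Yx+1+L+\log x\ge0 .$$
Here $H(Y)>0.023$ and $|H'(Y)|<0.125$, while $H''>0.47$ on $[Y,\infty)$. Therefore
$$H(x)>0.023-\frac{0.125^2}{2\cdot0.47}>0 .$$
It follows that $I(u)\le0.0113=0.0565\,\psi(u)$.

**Conclusion.** The inequality
$$0.7696\Big(\frac q6-Y\Big)-0.0565\ge\frac1{160}\Big(\frac q6-1\Big)$$
holds at $q=13$, where the two sides are $0.00763\ldots$ and $0.00729\ldots$. The left side has the larger slope, so it holds for all $q\ge13$. Since $\psi(u)\ge\frac15\tanh^2u$, we obtain (3.4). ∎

### A.2 Averages over the regular 13-gon

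Let $v=\rho(\theta)$ describe the boundary of the cell, and let $\theta$ be uniform. The area formula gives $\mathbb E\rho=13/6$. The last identity in (2.1) gives
$$\mathbb E\rho^2=1+\frac{13}\pi\,\ell\sinh h .$$
With $\ell=0.487395\ldots$ and $\sinh h=1.834430\ldots$, we find $\operatorname{Var}\rho<0.0054$.

The cell average of $f(v)$ is $\frac67\,\mathbb E\int_1^\rho f(v)\,dv$. If $f'\le M$ on $[\cosh h,\cosh R]$, Taylor's formula about $\rho=13/6$ bounds it by
$$\frac67\int_1^{13/6}f(v)\,dv+\frac37M\operatorname{Var}\rho .$$

For $f_1$, the first term is $\frac{13}7\log\frac{13}6-1<0.43593$, and we can take $M=0.479$.

For $f_2$, the first term is
$$\frac{18}{29}\Big(\frac{257}{126}\log\frac{257}{126}+\frac37\log\frac73\Big)-1<0.12780,$$
and we can take $M=0.715$.

The two averages are therefore below $0.4371$ and $0.1295$. ∎
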